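\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\ave}{ave}

\title{Optimal exact testing with a limited number of permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A permutation test that uses only $w$ transformations can be made exact, whether these are drawn at random or chosen by design. It has not been known how powerful the best design is. We solve this problem asymptotically for the one-sample and the balanced two-sample test of a mean with $n$ observations, in every range $n^j\ll w\ll n^{j+1}$ and, in each range, for all but finitely many levels. For two-sided tests the best design removes the Hermite components of degree at most $2j$ from the Monte Carlo error, and no design reduces the others. Thus random permutations are optimal when $w\ll n$, whereas for $n\ll w\ll n^2$ the best design at level $0.05$ is worth $2.23$ times as many random permutations. We construct optimal designs from error-correcting codes. The proof rests on a formula for the power loss of an arbitrary set of transformations.
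\end{abstract}

\section{Introduction}

Permutation tests compare a statistic with its values on transformed copies of the data. They are exact when the null distribution is invariant under a group of transformations \citep{hoeffding1952}. The group is nearly always too large to enumerate, so that $w$ random transformations are used instead \citep{dwass1957}. The price is a loss of power \citep{jockel1986}.

\citet{hemerik2018} gave a general treatment of the exactness of such tests. They also observed that \emph{any} subset of the group may be used, provided that it is first multiplied by the inverse of one of its elements, picked at random. \citet{ramdas2023} extended this to arbitrary distributions on the group and left the comparison of power open. Validity therefore places no restriction on the $w$ transformations, and the question becomes which ones are best.

The closest earlier work is by \citet{koning2024a}, who showed that a well-chosen subgroup can outperform equally many random transformations; see also \citet{koning2024b}. Their `oracle' subgroups exist only if $w$ is at most the sample size $n$, while in practice $w$ is often much larger. \citet{kim2026} characterize the schemes whose power is optimal to first order. That criterion is already met by random permutations whenever $w\to\infty$, so it does not say what a given budget can buy. To our knowledge, no sharp bound on the power of all sets of a given size has been available.

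Here we give such a bound, together with sets that attain it. Relative to the test that uses the whole group, random transformations lose power $\kappa\alpha(1-\alpha)/w$ asymptotically, where $\alpha$ is the level and $\kappa$ is an explicit constant. Expanding the limiting rejection region in Hermite polynomials gives $\alpha(1-\alpha)=a_1+a_2+\cdots$. Our main result, theorem \ref{main}, shows that for two-sided tests of means with $n^j\ll w\ll n^{j+1}$ the smallest possible loss is
$$
\frac{\kappa+o(1)}{w}\sum_{m\geq 2j+2}a_m .
$$
The value of design is thus a step function of $\log w/\log n$. The same formula holds for one-sided tests at small levels, and at other levels the sum is replaced by an infimum that does not involve $n$ or $w$. For each $j$, finitely many levels are excluded.

Several ingredients are borrowed. That orthogonal arrays remove low-order components from a Monte Carlo variance is known from numerical integration \citep{owen1994}, and the one-sided constant for $j=0$ appears in the analysis of the balanced bootstrap by \citet{hall1990}. \citet{he2019} relate permutation \emph{p}-values to discrepancy on the sphere. We use the harmonic analysis of \citet{delsarte1973}, BCH codes, and a construction of graphs without short odd cycles \citep{alon1994,alon1998}. The new steps are the reduction of power to a variance for all designs at once, the resulting lower bound, and the matching constructions, including one for permutations.

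Section \ref{secsub} defines the tests and gives an identity for their power. Sections \ref{secreg} and \ref{secest} prepare for the loss formula of section \ref{secpow}. The optimal power is determined in section \ref{secopt}, and section \ref{secap} describes some consequences for practice.

\section{Subsets of transformations}\label{secsub}

\subsection{The subset test}

Let $X\in\mathbb{R}^n$ be the data. In the \emph{one-sample problem}, $G$ is the group of sign changes and $v=(1,\dots,1)$. In the \emph{two-sample problem}, $n$ is even, $G$ is the group of permutations and $v$ has $n/2$ entries $1$ and $n/2$ entries $-1$. The orbit $\Y=Gv$ consists of all sign vectors or of all balanced sign vectors, respectively. For $y\in\Y$ let $Z_y=y^\top X/\sqrt n$. Put $T_y=Z_y$ for a one-sided test and $T_y=|Z_y|$ for a two-sided test. The test statistic is $T(X)=T_v$, so that $T(gX)=T_{g^{-1}v}$. The $t$-statistic leads to the same tests.

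\begin{definition}\label{deftest}
Let $G^*=(g_1,\dots,g_w)$ be a list of elements of $G$, possibly with repetitions. Draw $I$ uniformly from $\{1,\dots,w\}$ and $U$ uniformly from $[0,1]$, independently. The \emph{subset test} rejects when
$$
\#\{i:T(g_ig_I^{-1}X)>T(X)\}+U\,\#\{i:T(g_ig_I^{-1}X)=T(X)\}\leq\alpha w .
$$
We call the list of vectors $y_i=g_i^{-1}v$ the \emph{design}.
\end{definition}

This combines the subset test of \citet{hemerik2018} with their randomized \emph{p}-value. It is exact for every $G$-invariant distribution, since $g_I^{-1}X$ is then independent of $I$. The choice $G^*=G$ gives the full test, and a subgroup gives the usual subgroup test. Independent uniform $g_i$ give the test with random transformations. The power of a random list is an average of powers of fixed lists, so it suffices to optimize over the latter.

A model is needed only to evaluate power. Under the null hypothesis the $X_i$ are independent with a fixed log-concave density $f$ that has mean $0$ and variance $1$, and that is symmetric in the one-sample problem. Under the alternative they are independent with densities proportional to $f(x)\exp(\mu v_ix/\sqrt n)$, where $\mu>0$ is fixed. For normal $f$ this is a shift in location. The power of a two-sided test is averaged over $\mu$ and $-\mu$.

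Below, $\Pp$ and $\E$ refer to the null hypothesis and $\ave$ denotes an average. The level $\alpha\in(0,1)$ is fixed and limits are for $n\to\infty$. Positive constants $c,C$ depend neither on $n$ nor on the design. For sign vectors of equal length, $\rho(y,y')$ is the average of the products of their entries, and $\rho_{il}=\rho(y_i,y_l)$.

\subsection{Loss of power}

Let $\Delta$ be the power of the full test minus that of the subset test. Define
$$
F(t)=\ave_{y\in\Y}\ind\{T_y>t\},\qquad \hat F(t)=\ave_{i}\ind\{T_{y_i}>t\},
$$
and let $t^*=\inf\{t:F(t)\leq\alpha\}$ be the critical value of the full test. The likelihood ratio is $\nu_ne^{\mu Z_v}$ with $\nu_n\to e^{-\mu^2/2}$. Put $\Lambda(t)=\nu_ne^{\mu t}$ in the one-sided case and $\Lambda(t)=\nu_n\cosh(\mu t_+)$ in the two-sided case.

\begin{proposition}\label{identity}
We have $\Delta=\E L$, where
\begin{equation}\label{eqL}
L=\int_0^\infty\Big[\Lambda'(t^*+u)\{\hat F(t^*+u)-\alpha\}_+
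+\Lambda'(t^*-u)\{\alpha-\hat F(t^*-u)\}_+\Big]du .
\end{equation}
Moreover $\E L^2\leq C$ for large $n$.
\end{proposition}

\begin{proof}
Given $I=i$, the likelihood ratio of $g_I^{-1}X$ is $\Lambda(T_{y_i})$, where $T_{y_i}$ is evaluated at $g_I^{-1}X$. Let $r_i$ be the rejection probability given these transformed data and $I=i$. By definition \ref{deftest}, $\ave_i r_i=\alpha$ and $\ave_i r_i\ind\{T_{y_i}>t\}=\min\{\alpha,\hat F(t)\}$. Hence the power is
$$
\E\ave_i r_i\Lambda(T_{y_i})=\alpha\Lambda(-\infty)+\E\int\Lambda'(t)\min\{\alpha,\hat F(t)\}\,dt .
$$
For the full test the minimum equals $\alpha\ind\{t<t^*\}+F(t)\ind\{t\geq t^*\}$. Here $F(t)$ may be replaced by $\hat F(t)$ inside the expectation, because $t^*$ is a function of the orbit of $X$ and $F(t)$ is the conditional mean of $\hat F(t)$ given that orbit. Subtraction gives \eqref{eqL}. Finally, $L\leq\ave_i\Lambda(T_{y_i})+\ave_y\Lambda(T_y)$ and $\E\Lambda(T_v)^2$ is bounded.
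\end{proof}

Let $N$ be standard normal, with density $\varphi$. Let $T_\infty$ be $N$ in the one-sided case and $|N|$ in the two-sided case. Write $F_0(t)=\Pp(T_\infty>t)$, define $z$ by $F_0(z)=\alpha$, and put
$$
\lambda=-F_0'(z),\qquad \kappa=\lim_{n\to\infty}\Lambda'(z)/(2\lambda)>0 .
$$
For $m\geq1$, let $a_m$ be the squared coefficient of $\ind\{T_\infty>z\}$ on the normalized Hermite polynomial $\mathrm{He}_m(N)/\sqrt{m!}$. Then $\sum_m a_m=\alpha(1-\alpha)$. In the one-sided case
$$
a_m=\varphi(z)^2\,\mathrm{He}_{m-1}(z)^2/m! .
$$
In the two-sided case $a_m$ is four times this expression for even $m$, and $0$ for odd $m$.

From now on we fix an integer $j\geq0$ and write
$$
s=2j+2,\qquad \psi(\rho)=\sum_{m\geq s}a_m\rho^m .
$$
The function $\psi$ is continuous on $[-1,1]$ and $|\psi(\rho)|\leq\rho^s$.

\begin{condition}\label{cond}
We have $w=o(n^{j+1})$. Further, $a_m>0$ for all $m\leq s$ in the one-sided case, and for all even $m\leq s$ in the two-sided case.
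\end{condition}

The second requirement only excludes the finitely many levels at which $z$ is a zero of one of the Hermite polynomials involved.

\section{Optimal transformations}

By proposition \ref{identity}, the loss is governed by the error $\hat F-F$ near $t^*$. We first show that $F$ is regular there on very small scales, and then compute the variance of the error.

\subsection{The permutation distribution}\label{secreg}

\begin{lemma}\label{local}
Let $\tau=n^{-2s}$. There are numbers $\epsilon_n\to0$ such that, for large $n$, the following event $\Omega$ has probability at least $1-\tau$. For every interval $J$, of length $|J|$,
\begin{equation}\label{eqlocal}
\big|\ave_y\ind\{Z_y\in J\}-\Pp(N\in J)\big|\leq\epsilon_n|J|+\tau .
\end{equation}
In the one-sample problem, in addition, for every interval $J$ and every product $\chi(y)$ of more than $n-s$ distinct coordinates of $y$,
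\begin{equation}\label{eqtop}
\big|\ave_y\chi(y)\ind\{Z_y\in J\}\big|\leq\tau .
\end{equation}
\end{lemma}

\begin{proof}
We first treat the one-sample problem, with $\tau$ replaced by $n^{-b}$ for any fixed $b>0$. Call an event \emph{likely} if the probability of its complement decays faster than every power of $n$. Let $y$ be uniform on $\Y$ and let $\eta=n^{-4b}$. Given $X$, the characteristic function of $Z_y$ is $\zeta(\theta)=\prod_i\cos(\theta X_i/\sqrt n)$.

Since $f$ has all moments, it is likely that $\max_i|X_i|\leq n^{1/8}$ and $|\ave_iX_i^2-1|\leq n^{-1/4}$. Uniformly on that event, $\zeta(\theta)\to e^{-\theta^2/2}$ on compact sets, and $|\zeta(\theta)|\leq e^{-\theta^2/4}$ for $|\theta|\leq n^{3/8}$. Since $X_1$ has a density, we have for all $\theta$
$$
\E\cos^2(\theta X_1)\leq e^{-c\min(\theta^2,1)},\qquad \E\sin^2(\theta X_1)\leq1-c .
$$
The first bound gives $\E|\zeta(\theta)|\leq\exp(-cn^{3/4})$ for $|\theta|>n^{3/8}$. By Markov's inequality it is therefore likely that
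$$
\int\big|\zeta(\theta)e^{-\eta^2\theta^2/2}-e^{-\theta^2/2}\big|\,d\theta\leq\epsilon_n
$$
for a suitable sequence $\epsilon_n\to0$. The conditional density of $Z_y+\eta N$, with $N$ independent, is then uniformly within $\epsilon_n$ of $\varphi$. If exactly one of $Z_y$ and $Z_y+\eta N$ lies in $J$, then either $|N|>\eta^{-1/2}$ or $Z_y+\eta N$ is within $\eta^{1/2}$ of an endpoint of $J$. This has conditional probability $O(n^{-2b})$, which proves \eqref{eqlocal}.

Next let $\chi$ be the product of the coordinates in a set $S$, and weight the distribution of $Z_y+\eta N$ by $\chi(y)$. The Fourier transform of this signed measure is bounded by $e^{-\eta^2\theta^2/2}\prod_{i\in S}|\sin(\theta X_i/\sqrt n)|$, whose integral has an exponentially small mean. There are at most $n^s$ choices of $S$, so it is likely that all these signed densities are exponentially small. As $|Z_y|\leq\|X\|\leq n$, we may assume $J\subseteq[-n,n]$. Removing the term $\eta N$ as before gives \eqref{eqtop}.

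In the two-sample problem, a uniform $y$ is obtained by matching the positions into pairs at random and giving the members of each pair opposite random signs. For a fixed matching, $Z_y$ is the one-sample statistic of the $n/2$ differences $(X_k-X_l)/\sqrt2$. These are independent, symmetric and log-concave with variance $1$. Apply the first part with $b=5s$. By Markov's inequality, with probability at least $1-\tau$ its conclusion holds for all but a fraction $\tau/2$ of the matchings. Averaging over matchings gives \eqref{eqlocal}.
\end{proof}

It follows that, uniformly on $\Omega$, $\sup_t|F(t)-F_0(t)|\to0$, $t^*\to z$ and $|F(t^*)-\alpha|\leq2\tau$.

\subsection{Estimated \emph{p}-values}\label{secest}

We recall some facts about functions on $\Y$ \citep{delsarte1973,filmus2016}. In the one-sample problem, a \emph{basic function of degree $m$} is a product of $m$ distinct coordinates. In the two-sample problem it is a product of $m$ differences of coordinates, taken over $m$ disjoint pairs. The spans of the basic functions of the various degrees form an orthogonal decomposition of $L^2(\Y)$. A polynomial of degree $M$ has no components of degree above $M$, and an even function has none of odd degree. Summing over the basic functions $\chi$ of degree $m$, define
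$$
Q_m\{\rho(y,y')\}=\sum_\chi\chi(y)\chi(y')\Big/\sum_\chi\chi(v)^2 .
$$
The right side indeed depends only on $\rho(y,y')$, and $|Q_m|\leq Q_m(1)=1$.

Let $h$ be a random function on $\Y$ whose distribution is invariant under $G$ and under permutations of the coordinates. Let its \emph{weight} $W_m$ be the expected squared norm of its component of degree $m$. Then $\E h(y)h(y')=\sum_mW_mQ_m\{\rho(y,y')\}$. Consequently
\begin{equation}\label{eqvar}
\E\{\ave_ih(y_i)-\ave_yh(y)\}^2=\sum_{m\geq1}W_mB_m,
\end{equation}
where
\begin{equation}\label{eqB}
B_m=\ave_{i,l}Q_m(\rho_{il})=\sum_\chi\{\ave_i\chi(y_i)\}^2\Big/\sum_\chi\chi(v)^2\in[0,1].
\end{equation}
Averages over $i,l$ always include the terms with $i=l$.

\begin{lemma}\label{poly}
Write $\bar\rho=|\rho|+n^{-1/2}$.
\begin{enumerate}
\item[(i)] For each fixed $m$, $|Q_m(\rho)-\rho^m|\leq C_mn^{-1}\bar\rho^{\,m-2}$.
\item[(ii)] Uniformly over the degrees with $s\leq m\leq n-s$, $|Q_m(\rho)|\leq C\bar\rho^{\,s}$.
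\end{enumerate}
\end{lemma}

\begin{proof}
In the one-sample problem $Q_m(\rho)$ is the mean $K_m(\rho)$ of the product of $m$ entries drawn without replacement from $n$ signs with average $\rho$. Part (i) follows by induction from $K_0=1$, $K_1=\rho$ and
$$
\rho K_m=(1-m/n)K_{m+1}+(m/n)K_{m-1}.
$$
For (ii) we may assume by symmetry that $\rho\geq0$ and $m\leq n/2$. We may also assume $\rho\leq1/100$, since $|K_m|\leq1$. The coefficient of $x^m$ in $(1-x^2)^{(1-\rho)n/2}(1+x)^{\rho n}$ is $\binom nmK_m$. Hence for $x>0$
$$
\binom nm|K_m|\leq x^{-m}(1+x^2)^{n/2}e^{\rho nx}.
$$
If $m\leq n/100$, take $x=(m/n)/(\sqrt{m/n}+\rho)$ and use $\binom nm\geq(n/m)^m$. This gives
$$
|K_m|\leq\{e(\sqrt{m/n}+\rho)\}^m\leq2^{s-m}(e\sqrt m\,\bar\rho)^s\leq C\bar\rho^{\,s}.
$$
If $m>n/100$, take $x^2=m/(n-m)$. Then $x^{-2m}(1+x^2)^n\leq(n+1)\binom nm$ and $\binom nm\geq100^{n/100}$. Thus $|K_m|\leq(n+1)^{1/2}(e/10)^{n/100}$, which proves (ii).

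In the two-sample problem, $\chi(y)\neq0$ only if each pair joins a positive and a negative entry of $y$. On each of these two halves of the positions, the products of the entries of $y$ and $y'$ have average $\rho$. Expanding $\chi(y)\chi(y')$ therefore gives
$$
Q_m=2^{-m}\sum_k\binom mkK_kK_{m-k},
$$
where $K_k$ now refers to $n/2$ signs. This yields (i). For (ii), a product $K_kK_{m-k}$ is $O(\bar\rho^{\,s})$ if one index lies in $[s,n/2-s]$, and also, by (i), if both are below $s$. In the remaining terms one index exceeds $n/2-s$ and the other is below $s$. Their total binomial weight is exponentially small.
\end{proof}

The quantity that will determine the power of a design is
\begin{equation}\label{eqV}
V=\ave_{i,l}\Big\{\sum_{m=1}^{s-1}a_mQ_m(\rho_{il})+\psi(\rho_{il})\Big\}.
\end{equation}
It is nonnegative, because all kernels involved are positive semidefinite. Define also
$$
\xi(u)=\ind_\Omega\{\hat F(t^*+u)-F(t^*+u)\},\qquad \sigma^2=\E\xi(0)^2,\qquad H=\ave_{i,l}\rho_{il}^s .
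$$

\begin{lemma}\label{variance}
Under condition \ref{cond}, for every sequence of designs, $V/\sigma^2\to1$. For large $n$, moreover, $1/w\leq H\leq C\sigma^2$ and
\begin{equation}\label{eqinc}
\E\{\xi(u)-\xi(0)\}^2\leq C\sigma^2(|u|+\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The event $\Omega$ and the value $t^*$ are unchanged when $X$ is permuted or transformed by $G$. Hence \eqref{eqvar} applies to $h(y)=\ind_\Omega\ind\{T_y>t^*\}$ and gives $\sigma^2=\sum_{m\geq1}W_mB_m$. We claim that
\begin{equation}\label{eqW}
\sum_{m\geq1}|W_m-a_m|\to0 .
\end{equation}
Let $P$ be a polynomial of degree $M$ with squared Hermite coefficients $a_m^P$, and let $W_m^P$ be the weights of $y\mapsto P(Z_y)$. If $\rho(y,y')\to\rho$, the bivariate central limit theorem, with convergence of moments, gives
$$
\sum_{m\leq M}W_m^PQ_m\{\rho(y,y')\}=\E P(Z_y)P(Z_{y'})\to\sum_{m\leq M}a_m^P\rho^m .
$$
As $\rho$ is arbitrary, lemma \ref{poly}(i) implies $W_m^P\to a_m^P$. Further, $\E\{h(v)-P(Z_v)\}^2$ tends to $\E[\ind\{T_\infty>z\}-P(N)]^2$, which is arbitrarily small for suitable $P$. This proves \eqref{eqW}.

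The terms with $i=l$ show that $H\geq1/w$, so $n^{-s/2}=o(H)$. By lemma \ref{poly}(i) and H\"older's inequality, for each fixed $m\geq s$,
$$
|B_m-\ave_{i,l}\rho_{il}^m|\leq C_mn^{-1}H^{1-2/s}=o(H).
$$
By lemma \ref{poly}(ii), $B_m\leq CH$ for $s\leq m\leq n-s$. Degrees above $n-s$ occur only in the one-sample problem, where by \eqref{eqtop} their total weight is at most $4n^s\tau^2$. With \eqref{eqW} and dominated convergence we obtain
$$
\sum_{m\geq s}W_mB_m=\ave_{i,l}\psi(\rho_{il})+o(H).
$$
Since $a_s>0$, we have $\sigma^2\geq W_sB_s\geq cH$. For $m<s$, either $a_m>0$ and likewise $B_m\leq C\sigma^2$, or the test is two-sided, $m$ is odd and $W_m=a_m=0$. Hence $\sigma^2-V=o(\sigma^2)$.

Finally, apply \eqref{eqvar} to $\ind_\Omega(\ind\{T_y>t^*+u\}-\ind\{T_y>t^*\})$. Its total weight is at most $C(|u|+\tau)$ by \eqref{eqlocal}. The degrees above $n-s$ again have weight at most $4n^s\tau^2$. For all other positive degrees that carry weight, we have shown that $B_m\leq C\sigma^2$. Since $\sigma\geq cn^{-s/4}$, this gives \eqref{eqinc}.
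\end{proof}

\subsection{Power of subset tests}\label{secpow}

The power depends on the joint distribution of all $w$ statistics. The next theorem shows that, to leading order, only the pairwise inner products matter, through the single number $V$. No structure is assumed for the design.

\begin{theorem}\label{loss}
Suppose condition \ref{cond} holds. For every sequence of designs such that $\Delta\to0$ or $V\to0$,
$$
\Delta=\{\kappa+o(1)\}V .
$$
For $w\to\infty$ random transformations, $\Delta=\{\kappa+o(1)\}\alpha(1-\alpha)/w$.
\end{theorem}

\begin{proof}
Fix a small $\delta>0$. By \eqref{eqlocal}, on $\Omega$ and for $|u|\leq\delta$,
\begin{equation}\label{eqlin}
\hat F(t^*+u)-\alpha=\xi(0)-\lambda_uu+R(u),\qquad R(u)=\xi(u)-\xi(0)+O(\tau).
\end{equation}
Here, for large $n$, both $\lambda_u/\lambda$ and $\Lambda'(t^*+u)/(2\kappa\lambda)$ are within $C\delta$ of $1$. Put $R(u)=0$ outside $\Omega$.

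We first check that $\sigma\to0$. If $V\to0$, this follows from lemma \ref{variance}. In any case $\E|R(u)|\leq C(|u|+\tau)$, since $\hat F$ is monotone and has conditional mean $F$. For $u\leq\delta$ the integrand in \eqref{eqL} thus has mean at least $c\,\E|\xi(0)|-C(u+\tau)$, and $\E|\xi(0)|\geq\sigma^2$. So $\Delta\to0$ also forces $\sigma\to0$.

Next we exclude the possibility that the variance comes from rare large errors. The density $f$ satisfies a Poincar\'e inequality \citep{bobkov1999}. Hence a $1$-Lipschitz function of $X$ deviates from its mean by more than $x$ with probability at most $Ce^{-cx}$, for all $n$ \citep{ledoux2001}. The matrix $\ave_iy_iy_i^\top/n$ has squared Frobenius norm $\ave_{i,l}\rho_{il}^2\leq H^{2/s}$. For a fixed bounded Lipschitz function $\Psi$, the Lipschitz constant of $\ave_i\Psi(T_{y_i})$ as a function of $X$ is therefore at most $CH^{1/(2s)}\leq C\sigma^{1/s}$. Its mean tends to $\E\Psi(T_\infty)$. Bracketing the indicators of half-lines by finitely many such $\Psi$, we find that
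$$
\Omega'=\Omega\cap\Big\{\sup_t|\hat F(t)-F(t)|\leq\lambda\delta/4\Big\}
$$
fails with probability at most $\tau+C_\delta\exp(-c_\delta\sigma^{-1/s})=o(\sigma^4)$. As $\E L^2\leq C$, it follows that $\Delta=\E\ind_{\Omega'}L+o(\sigma^2)$. On $\Omega'$ the integrand in \eqref{eqL} vanishes for $u>\delta$.

Now substitute \eqref{eqlin}. For $u>0$, deleting $R(u)$ from $\{\xi(0)-\lambda_uu+R(u)\}_+$ changes it by at most $|R(u)|$, and not at all unless $|\xi(0)|+|R(u)|>\lambda_uu$. The change is thus at most
$$
|R(u)|\min\big[1,\,C\{|\xi(0)|+|R(u)|\}/u\big].
$$
The same applies to the second term of \eqref{eqL}. By the Cauchy--Schwarz inequality and \eqref{eqinc}, the total effect on $\E\ind_{\Omega'}L$ is, for large $n$, at most
$$
C\int_0^\delta\sigma(u+\sigma)^{1/2}\min(1,\sigma/u)\,du\leq C\delta^{1/2}\sigma^2 .
$$
On $\Omega'$, what remains of $L$ is $1+O(\delta)$ times
$$
2\kappa\lambda\int_0^\infty\{|\xi(0)|-\lambda u\}_+\,du=\kappa\,\xi(0)^2 .
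$$
Hence $\Delta=\kappa\sigma^2\{1+O(\delta^{1/2})+o(1)\}$. Letting $\delta\downarrow0$ and using lemma \ref{variance} proves the first claim.

For random transformations, given $X$, $\hat F$ is the empirical tail function of $w$ independent draws from $F$. The binomial variance gives $w\sigma^2\to\alpha(1-\alpha)$ and \eqref{eqinc}. The Dvoretzky--Kiefer--Wolfowitz inequality shows that $\Omega'$ fails with probability $o(\sigma^4)$. The rest of the argument is unchanged.
\end{proof}

In particular $\Delta\geq c/w$ for every design, since $V\geq a_sH$. Under condition \ref{cond}, no choice of transformations improves on the rate of random sampling.

\subsection{The most powerful subsets}\label{secopt}

Define
\begin{equation}\label{eqA}
A_j=\inf\frac1k\sum_{l,l'=1}^k\psi\{\rho(p_l,p_{l'})\},
\end{equation}
where the infimum is over all $k$ and all sign vectors $p_1,\dots,p_k$ of any common length. In the main cases this constant is explicit.

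\begin{proposition}\label{explicit}
We have $A_j\leq\sum_{m\geq s}a_m$, with equality if and only if $\psi\geq0$ on $[-1,1]$. Equality holds for all two-sided tests. For one-sided tests it holds if $j=0$ and $\alpha\leq1/3$, and for any $j$ if $\alpha$ is small enough.
\end{proposition}

\begin{proof}
The choice $k=1$ gives $\psi(1)$. If $\psi\geq0$, the diagonal terms show that this is minimal. Otherwise $\psi(\rho)<0$ for some rational $\rho$, and $k=2$ does better. In the two-sided case $\psi$ contains only even powers.

In the one-sided case, Mehler's formula shows that the derivative of $\sum_{m\geq1}a_m\rho^m$ is
$$
D(\rho)=\frac{\exp\{-z^2/(1+\rho)\}}{2\pi(1-\rho^2)^{1/2}} .
$$
Since $\psi$ is a Taylor remainder of even order $s$, it suffices that $D^{(s-1)}\geq0$ on $(-1,0]$. For $s=2$ this reads $z^2\geq-\rho(1+\rho)/(1-\rho)$. The right side is at most $(\sqrt2-1)^2$, and $z>\sqrt2-1$ when $\alpha\leq1/3$. For general $s$, repeated differentiation gives $D^{(m)}/D=(1+\rho)^{-2m}\{z^{2m}+O(z^{2m-2})\}$ as $z\to\infty$, uniformly on $(-1,0]$.
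\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Suppose condition \ref{cond} holds and $w/n^j\to\infty$. In both the one-sample and the two-sample problem,
$$
\min_{G^*}\Delta=\{\kappa+o(1)\}\frac{A_j}{w},
$$
where the minimum is over all lists of $w$ transformations. In the one-sample problem, if $\psi\geq0$ and $w$ is a power of two, the same loss is attained by a subgroup of order $w$.
\end{theorem}

\begin{proof}
The minimal loss tends to $0$, since that of random transformations does. By \eqref{eqB}, \eqref{eqV} and \eqref{eqA}, every design has $wV\geq A_j$. Theorem \ref{loss} thus gives the lower bound. It remains to construct, for each $\epsilon>0$, designs with $wV\leq A_j+2\epsilon+o(1)$.

\emph{Step 1: two codes.} For a power of two $q$ and $\beta\in\mathbb{F}_q^t$, let
$$
c_\beta(x)=(-1)^{\mathrm{Tr}(\beta_1x+\beta_2x^3+\cdots+\beta_tx^{2t-1})},\qquad x\in\mathbb{F}_q\setminus\{0\}.
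$$
These are the words of a dual BCH code, and $c_\beta c_{\beta'}=c_{\beta+\beta'}$. We use two classical facts \citep[ch.~9]{macwilliams1977}. For uniform $\beta$, any $2t$ distinct coordinates are independent fair signs. For $\beta\neq0$, the Carlitz--Uchiyama bound gives $|\ave_xc_\beta(x)|\leq C_tq^{-1/2}$.

The first code has $t=j$ and $n<q\leq2n$. For $j=0$ it consists of the constant word only. It will remove the degrees up to $2j$.

The second code will remove degree $2j+1$. Adding the negative of each word would do this too, but would double the contribution of the even degrees. We use instead the idea of \citet{alon1994}. Take the code $(c'_\gamma)$ with $t=s-1$ over a field of size $r$, where the power of two $r$ tends to infinity slowly. Split its coordinates into sets $U$ and $U'$ of sizes $r/2$ and $r/2-1$, in such a way that every $c'_\gamma$ with $\gamma\neq0$ has average $O\{(r^{-1}\log r)^{1/2}\}$ on both sets. A random split achieves this with positive probability, by a union bound and the inequality of \citet{hoeffding1963} for sampling without replacement. Put $h_\gamma(u,u')=c'_\gamma(u)c'_\gamma(u')$ on $U\times U'$. Then
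\begin{equation}\label{eqalon}
\sum_{\gamma\neq0}(\ave h_\gamma)^s\leq Cr^{s-1}(r^{-1}\log r)^s\to0 .
\end{equation}
Moreover, the product of the values of $h_\gamma$ at any $s-1$ points, not necessarily distinct, averages to $0$ over $\gamma$. Indeed, it involves at most $2(s-1)$ coordinates of $c'_\gamma$, and some element of $U$ occurs an odd number of times.

\emph{Step 2: a small design of sign vectors.} Fix $p_1,\dots,p_k$ that attain \eqref{eqA} to within $\epsilon$. Give each position $i\leq n$ three random labels: a nonzero $x_i\in\mathbb{F}_q$, a point $(u_i,u_i')\in U\times U'$, and a coordinate $d_i$ of the vectors $p_l$. The $x_i$ are drawn without replacement, and the other labels are uniform and independent. For each triple $(\beta,\gamma,l)$ form the \emph{word} with entries
$$
c_\beta(x_i)\,h_\gamma(u_i,u_i')\,p_l(d_i),\qquad 1\leq i\leq n .
$$
There are $w_0=q^jr^{s-1}k$ words. Let $r$ grow so slowly that $w_0=o(w)$. By step 1, every product of between $1$ and $s-1$ distinct coordinates averages to $0$ over the words.

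The value of $\rho$ for two words has mean
$$
(\ave c_{\beta+\beta'})(\ave h_{\gamma+\gamma'})\,\rho(p_l,p_{l'}).
$$
By Hoeffding's inequality, its $s$th central moment is $O(n^{-s/2})$. The same holds for a word and the constant vector $\iota=(1,\dots,1)$, on setting $\beta'=\gamma'=0$ and $p_{l'}\equiv1$. Call two words \emph{related} if they have the same $(\beta,\gamma)$. Using \eqref{eqalon}, $w_0n^{-s/2}\to0$ and Markov's inequality, we can fix labels such that, writing $b,b'$ for words,
\begin{equation}\label{eqwords}
\sum_{b,b'\text{ unrelated}}\rho(b,b')^s=o(w_0),\qquad
\sum_{b:\,(\beta,\gamma)\neq0}\rho(b,\iota)^s=o(1).
\end{equation}
We can also arrange that $\rho(b,b')\to\rho(p_l,p_{l'})$ for related words, since at most $k^2$ different values occur. In the one-sample problem the words now form a design with $B_1=\dots=B_{s-1}=0$. As $|\psi(\rho)|\leq\rho^s$, it has $w_0V\leq A_j+\epsilon+o(1)$.

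\emph{Step 3: balancing.} In the two-sample problem the words must be made balanced without losing the cancellation in low degrees. We perturb them so that each basic function shrinks, in the mean, by the same factor for every word.

Discard the $k$ words with $(\beta,\gamma)=0$. By \eqref{eqwords}, the others satisfy $\rho(b,\iota)\to0$ uniformly. Fix a small $\eta>0$ and distinct $\theta_1,\dots,\theta_s\in(1-\eta,1)$. Let $P_{b,i}$ be the uniform distribution on the balanced vectors $y$ for which $\rho(b,y)$ takes the attainable value nearest to $\theta_i$. Under $P_{b,i}$, the positive entries of $y$ form independent uniform subsets, of fixed sizes, of the positive and the negative positions of $b$. For a basic function $\chi$ of degree $m<s$,
$$
\int\chi\,dP_{b,i}=\omega_{m,i}(b)\,\chi(b),
$$
where $\omega_{m,i}(b)$ does not depend on $\chi$. Indeed, if $b$ is constant on one of the pairs of $\chi$, then both sides vanish. All other $\chi$ are equivalent, up to sign, under permutations that fix $b$. Any $2m$ coordinates of $y$ are asymptotically independent, with means $\theta_i$ times those of $b$. Hence $\omega_{m,i}(b)\to\theta_i^m$ uniformly in $b$.

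The limiting matrix $(\theta_i^m)$ is an invertible Vandermonde matrix. For large $n$ the equations
$$
\sum_{i=1}^s\pi_i(b)\,\omega_{m,i}(b)=\ave_i\theta_i^m,\qquad 0\leq m<s,
$$
therefore have a solution with $\pi_i(b)\to1/s$. In particular the solution is a probability vector. Replace each word $b$ independently by a draw $y(b)$ from $\sum_i\pi_i(b)P_{b,i}$.

For $\chi$ of degree $1\leq m<s$, the mean of $\sum_b\chi\{y(b)\}$ is $(\ave_i\theta_i^m)\sum_b\chi(b)$. This is $O(1)$, since the sum over all words, including the discarded ones, is $0$. The variance is at most $C\eta w_0$, since each entry of a word changes with probability at most $\eta$. The average of $\chi(v)^2$ over $\chi$ tends to $2^m$, so by \eqref{eqB} the mean of $w_0B_m$ is at most $C\eta+o(1)$.

For related words, $\rho$ changes by at most $2\eta$. For unrelated words, note that under $P_{b,i}$ the mean of $y$ is a linear combination of $b$ and $\iota$ with coefficients in $[-1,1]$. Also, for any fixed sign vector $x$, the $s$th central moment of $\rho(y,x)$ is $O(n^{-s/2})$. Applying this to $y(b)$ and then to $y(b')$ gives
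$$
\E\rho\{y(b),y(b')\}^s\leq C\{\rho(b,b')^s+\rho(b,\iota)^s+n^{-s/2}\}.
$$
By \eqref{eqwords}, the sum of these bounds over unrelated pairs is $o(w_0)$. For small enough $\eta$, some outcome is therefore a balanced design with $w_0V\leq A_j+2\epsilon+o(1)$, where $w_0$ now denotes its size.

\emph{Step 4: a design of size $w$.} Take $\lfloor w/w_0\rfloor$ copies of the small design, each transformed by an independent uniform element of $G$. Complete the list with fewer than $w_0$ independent uniform vectors. Two vectors that are not in the same copy are independent and uniform. For such a pair $Q_m$ has mean $0$, and $\psi$ has mean $O(n^{-s/2})=o(1/w)$. Since $w_0=o(w)$, the mean of $wV$ is at most $A_j+2\epsilon+o(1)$. Some outcome attains this bound.

Finally, consider the one-sample problem with $\psi\geq0$. Take $k=1$ and $p_1\equiv1$. The words are distinct by \eqref{eqwords} and form a subgroup. In step 4, multiply this subgroup by all products of $\log_2(w/w_0)$ independent uniform sign vectors. The product of two vectors from different copies is still uniform, so the mean of $wV$ is unchanged. With probability at least $1-w2^{-n}$ the result is a subgroup of order $w$. As $V\geq0$, one such subgroup satisfies the bound.
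\end{proof}

\citet{ramdas2023} also allow unequal probabilities $\pi_1,\dots,\pi_w$ for the transformations. The proof of the first part of theorem \ref{loss} is unchanged if all averages over the design are weighted, because still $H\geq\sum_i\pi_i^2\geq1/w$. When $\psi\geq0$ we obtain $V\geq\psi(1)/w$, so weighting does not improve on theorem \ref{main}.

\section{Applications}\label{secap}

By theorems \ref{loss} and \ref{main}, an optimal design is asymptotically worth $\alpha(1-\alpha)/A_j$ times as many random transformations. This factor depends neither on the effect size $\mu$ nor on the density $f$. For two-sided tests its values are as follows.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\alpha$ & $1\ll w\ll n$ & $n\ll w\ll n^2$ & $n^2\ll w\ll n^3$ & $n^3\ll w\ll n^4$\\
\hline
$0.05$  & $1$ & $2.23$ & $2.41$ & $3.33$\\
$0.01$  & $1$ & $1.39$ & $2.43$ & $2.71$\\
$0.001$ & $1$ & $1.07$ & $1.72$ & $2.12$\\
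\hline
\end{tabular}
\end{center}

The first column says that for very large samples the ordinary random permutation test cannot be improved to this order. For one-sided tests this is false: at level $0.05$ the factor for $1\ll w\ll n$ is $1.29$. For fixed $j$ the factor tends to $1$ as $\alpha\downarrow0$, since each $a_m$ is $o(\alpha)$.

For two-sided tests with $n\ll w\ll n^2$, a simple optimal design is available whenever a Hadamard matrix of order $n$ exists. Normalize the matrix so that one row is constant. In the one-sample problem take all its rows, and in the two-sample problem take the $n-1$ other rows. We have $Q_2(\rho)=(n\rho^2-1)/(n-1)$ in the first case and the same formula with $n-1$ in place of $n$ in the second. Hence these rows have $B_2=0$, and they are orthogonal. Repeat them with random sign changes or permutations of the columns, as in step 4 above. Then $wV$ has mean $A_1+o(1)$ and is never below $A_1$, so the design is asymptotically optimal with probability tending to one. Used in definition \ref{deftest} at level $0.05$, it gives an exact test that matches random sampling with about $45\%$ of the transformations.

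Theorem \ref{loss} also applies to the oracle subgroups of \citet{koning2024a}, whose design vectors are orthogonal. In the two-sided case with $j=1$, every term of \eqref{eqV} is smallest at $\rho_{il}=0$. Whenever such subgroups exist and $w\to\infty$, they are therefore asymptotically optimal among all lists of the same size. Their loss is $\{\kappa+o(1)\}\{\alpha(1-\alpha)/w-a_2/n\}$.

\section*{Discussion}

The subset test shows that the transformations actually used need not form a group. The results above determine what this freedom is worth for tests of means. A polynomial number of transformations cannot change the order $1/w$ of the loss, and the best constant moves only when $w$ passes a power of $n$. For two-sided sign-flipping tests the optimum is attained by a subgroup, so there the random element $g_I$ can be dispensed with.

The results are asymptotic and concern a fixed level. We have not determined the constant when $w$ is of the exact order $n^j$, apart from the orthogonal designs of section \ref{secap}. Nor have we evaluated \eqref{eqA} when $\psi$ takes negative values. Finally, proposition \ref{identity} uses that the statistic is monotone in the likelihood ratio. For other statistics, such as the maxima used in multiple testing, a subset can even outperform the whole group \citep{koning2024b}, and the best design is not known.

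\end{document}
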